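# The Exact Regret Exponent of Uniform Exploration in Distributed Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel bandits in which $N$ agents, over $T$ steps, draw their queries uniformly from a shrinking set that retains the maximizer. Existing optimality guarantees for this strategy assume that the level sets of the reward function have regular shapes. We determine its minimax regret without that assumption. For the Matérn-$\nu$ kernel on $[0,1]^d$, the best trimming rule has regret
$$\tilde\Theta\Big((NT)^{\frac{1+D}{2+D}}+N\Big),\qquad D=\sum_{j=1}^d\frac1{\min\{\nu,\ j(j+1)\}}.$$
Uniform exploration therefore attains the centralized exponent if and only if $\nu\le2$. For the squared exponential kernel its exponent is $(2d+1)/(3d+2)$, against the optimal $1/2$. We also show that temporarily withdrawing well-estimated candidates from the sampling set restores regret $\tilde O(\sqrt{NT\gamma_{NT}}+N)$ for general kernels, at communication cost $\tilde O(\gamma_{NT})$.

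## 1 Introduction

### 1.1 Uniform Exploration in Distributed Kernel Bandits

In a distributed kernel bandit, $N$ agents make noisy queries to a function $f$ in a reproducing kernel Hilbert space (RKHS) and exchange messages through a server. Their regret over $T$ steps is
$$R=\sum_{a=1}^N\sum_{t=1}^T\Big(\max f-f(x_t^{(a)})\Big).$$
The benchmark is a single learner with $n=NT$ queries.

The DUETS algorithm of Pavlovic, Salgia and Zhao (2024) rests on a simple principle: keep a region that contains the maximizer with high probability, sample it uniformly, and trim it. Uniform samples from different agents can be pooled without coordination, and no acquisition function is needed to choose them. The thesis of that paper is that this simplicity costs nothing in the order of regret.

Its analysis assumes that each superlevel set of $f$ has boundedly many components, each a bi-Lipschitz image of the domain. The resulting constant depends on $f$, whereas the lower bound used for comparison is a worst case over the RKHS ball. This leaves the underlying question open: how well can uniform exploration do on the whole ball, if the trimming rule is chosen as well as possible?

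### 1.2 Main Results

We answer this question for every Matérn kernel and every dimension. Define
$$D=\max_{0\le b\le d}\Big\{\frac{d-b}{\nu}+\frac b{b+1}\Big\}=\sum_{j=1}^d\frac1{\min\{\nu,\ j(j+1)\}},\tag{1}$$
where $b$ is an integer. The two expressions agree because $b/(b+1)=\sum_{j\le b}1/(j(j+1))$.

The minimax regret exponent of uniform exploration is $(1+D)/(2+D)$. The unrestricted exponent is the same expression with $d/\nu$ in place of $D$. In effect, uniform exploration can use at most $2$ derivatives in one direction, $6$ in a second, $12$ in a third, and so on.

| Kernel | Unrestricted exponent | Uniform exploration |
|---|---|---|
| Matérn, $\nu\le2$ | $\frac{\nu+d}{2\nu+d}$ | $\frac{\nu+d}{2\nu+d}$ |
| Matérn, $\nu=5/2$, $d=1$ | $7/12$ | $3/5$ |
| Matérn, $\nu\ge d(d+1)$ | $\frac{\nu+d}{2\nu+d}$ | $\frac{2d+1}{3d+2}$ |
| Squared exponential | $1/2$ | $\frac{2d+1}{3d+2}$ |

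The lower bound holds for every trimming rule, with unlimited communication and computation. To see its source, let $f$ be maximal both on a plateau and on a face of the cube of codimension $b$. The plateau cannot be trimmed, so the sampling density stays bounded. To examine the face, the policy must then retain a layer of inferior points around it.

A layer of width $w$ costs $w^{b+1}$ per query, so average regret $\epsilon$ allows $w\approx\epsilon^{1/(b+1)}$. The layer receives $nw^b$ queries. Finding a hidden peak of height $\epsilon$ on the face takes $\epsilon^{-2-(d-b)/\nu}$ queries. Equating these counts gives (1).

The harder direction is to show that no function is worse. Near-optimal sets can have curved ridges, cusps and many components at many scales. Our algorithm, USES (Uniform Sampling of Enlarged Sets), retains selected inferior points from which the remaining candidates can be estimated. The main technical result, Lemma 4.4, bounds the cost of these points for every $f$ in the ball.

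Finally, we identify what causes the loss: the policy keeps sampling candidates whose values it already knows well enough. Letting those candidates rest until the next epoch gives the regret and communication orders stated for DUETS, with no condition on level sets.

### 1.3 Related Work

The closest works are Salgia, Vakili and Zhao (2024), who analyze random exploration with domain shrinking for one agent, and Pavlovic, Salgia and Zhao (2024), who distribute it. Both assume regular level sets. We know of no earlier lower bound separating this class of policies from unrestricted kernel bandit policies. Our result is new already for $N=1$.

For unrestricted policies, Scarlett, Bogunovic and Cevher (2017) prove the Matérn and squared exponential lower bounds, and Ma and Scarlett (2026) treat general kernels. We use the hidden bumps of the former. Optimized designs attain $\tilde O(\sqrt{n\gamma_n})$ regret, where $\gamma_n$ is the maximal information gain (Camilleri, Jamieson and Katz-Samuels, 2021; Li and Scarlett, 2022; Ma, Chen and Scarlett, 2026). Our estimator follows the robust importance weighting of Camilleri et al.

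Uniform sampling of promising regions also appears in global optimization (Zabinsky and Smith, 1992; Malherbe and Vayatis, 2017). Wang, Balakrishnan and Singh (2018) sample enlarged candidate sets and fit local polynomials, for simple regret and under level-set conditions. Lattimore and Szepesvári (2017) show the value of sampling arms already known to be inferior. On a fixed regular domain, random points are nearly optimal for Sobolev approximation (Krieg and Sonnleitner, 2024).

Our geometric argument uses the method of Vitushkin and Yomdin: approximate by polynomials, then count the cubes that meet a semialgebraic set (Yomdin and Comte, 2004). It also uses the barycentric spanners of Awerbuch and Kleinberg (2008). The halving argument for Theorem 4.2 is related to the iterative uniform sampling of Cohen et al. (2015).

## 2 Problem Formulation

Except in Section 3.2 and Theorem 4.2, the domain is $\mathcal X=[0,1]^d$ and the kernel $k$ is Matérn or squared exponential, with a fixed length scale. Write $\|\cdot\|_k$ for the RKHS norm, $G=\max f-f$ for the gap, $n=NT$ and $L=\log n$.

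**Assumption 2.1.** We have $k(x,x)\le1$ and $\|f\|_k\le1$. In particular, $0\le G\le2$.

**Assumption 2.2.** A query at $x$ returns $f(x)$ plus independent, centered, $1$-sub-Gaussian noise. Lower bounds use standard Gaussian noise.

The communication cost is the number of real numbers sent and received per agent. Constants $c,C>0$ may change from line to line and never depend on $f$, $N$ or $T$. We assume that $n$ exceeds such a constant.

**Definition 2.3.** A policy is a *uniform exploration policy* if:

1. Given the past, each query at time $t$ is uniform on an active set of positive volume. This set is determined by the past and does not grow with $t$.
2. For every admissible $f$, with probability at least $9/10$, every active set contains a maximizer of $f$.

The second condition is the guarantee that trimming rules are designed to provide. Without it, unions of tiny balls could imitate an optimized design.

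Our lower bound covers a larger class. Suppose that each query $x_t^{(a)}$ has a conditional density $p_{t,a}$, jointly measurable in the past and the point. The policy is *$\Lambda$-flat* if, for every admissible $f$ with a unique maximizer $x^*$, with probability at least $9/10$,
$$\sup_xp_{t,a}(x)\le\Lambda\,p_{t,a}(x^*)\quad\text{for all }t,a.\tag{2}$$
Uniform exploration policies are $1$-flat. The larger class allows sets that are not nested, approximately uniform samplers, and mixing with uniform samples from $\mathcal X$.

DUETS, as written in its pseudocode, satisfies Definition 2.3 whenever its confidence bounds are valid. A footnote in that paper gives each connected component a separate budget. Our lower bound covers that variant when the component volumes are within a constant factor of one another, and we make no claim about it otherwise.

### 2.1 Smoothness of RKHS Functions

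Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $\lfloor\nu\rfloor$, and let $r=\dim\mathcal P$. All cubes and boxes are axis-parallel.

**Lemma 2.4.** For the Matérn-$\nu$ kernel, $f$ has an extension to $\mathbb R^d$ such that:

1. On any cube of side $s\le5$, it is within $Cs^\nu$ of a member of $\mathcal P$.
2. For $j=1,2$, its $j$-th differences with step of length at most $s\le1$ are bounded by $Cs^{\min\{\nu,j\}}$. When $\nu=j$, there is an extra factor $\sqrt{\log(2/s)}$.

For the squared exponential kernel, both statements hold for every $\nu$.

*Proof.* There is an extension with $\int|\hat f(\xi)|^2(1+|\xi|^2)^{\nu+d/2}d\xi\le C$ (Wendland, 2005, Chapter 10). By Cauchy–Schwarz, frequencies above $1/s$ contribute at most $Cs^\nu$ in supremum norm. The remaining part has derivatives of order $\lfloor\nu\rfloor+1$ bounded by $Cs^{\nu-\lfloor\nu\rfloor-1}$. Taylor's theorem gives the first claim. Likewise, a squared $j$-th difference is at most $C\int\min\{1,s|\xi|\}^{2j}(1+|\xi|^2)^{-\nu-d/2}d\xi$, which gives the second. ∎

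We also use the following fact. For every box $B$ and every $q\in\mathcal P$,
$$\operatorname{vol}\{x\in B:|q(x)|\ge\tfrac12\sup\nolimits_B|q|\}\ge c\operatorname{vol}B.\tag{3}$$
Indeed, after rescaling $B$ to the unit cube, equivalence of norms on $\mathcal P$ gives $\sup|\nabla q|\le C\sup|q|$.

### 2.2 Semialgebraic Sets

A family of sets has *bounded complexity* if each set is a Boolean combination of boundedly many polynomial inequalities, of bounded degree and in boundedly many variables. The coefficients are unrestricted. We use four standard facts (Basu, Pollack and Roy, 2006; van den Dries, 1998).

- **(S1)** Sets defined from such sets by a fixed first-order formula over the reals have bounded complexity, uniformly in all real parameters.
- **(S2)** Sets of bounded complexity have boundedly many connected components.
- **(S3)** The boundary of a semialgebraic set has measure zero.
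- **(S4)** A semialgebraic surjection has a semialgebraic, and hence Borel, section.

## 3 The USES Algorithm

### 3.1 Candidates and Margins

USES maintains candidate sets $A_0\supseteq A_1\supseteq\cdots$ and samples somewhat larger active sets.

For an accuracy $\epsilon\le1$, partition $\mathcal X$ into dyadic cubes, called *$\epsilon$-cells*, whose side $h$ satisfies
$$\frac{\epsilon^{1/\nu}}{2L}<h\le\frac{\epsilon^{1/\nu}}L.$$
Set $v(\epsilon)=\epsilon^DL^{-d-1}$. For a cube $Q$, let $Q^*$ be the closed concentric cube with five times its side.

**Definition 3.1.** Let $Q$ be an $\epsilon$-cell and let $E,Z\subseteq\mathcal X$ be Borel sets. A *margin for $Z$ in $E$ at $Q$* is a Borel set $K\subseteq E\cap Q^*$ such that
$$\operatorname{vol}K\le r\,v(\epsilon),\qquad\int_Kq^2\ge\frac{v(\epsilon)}{16r^5}\,q(z)^2\quad\text{for all }q\in\mathcal P,\ z\in Z\cap Q.\tag{4}$$

Let $C_0\ge1$ be the constant in Lemma 4.4. Put $\theta=1/(3C_0)$ and $\epsilon_i=\theta^{i-1}$. Let $I$ be the first index with $\epsilon_I\le n^{-1/(2+D)}$. Candidate sets are unions of *pixels*, the cubes of a fixed partition of $\mathcal X$ with side of order $n^{-1/\min\{\nu,1\}}$. Initially $A_0=A_1=\mathcal X$.

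An $\epsilon_i$-cell $Q$ is *served at level $l$* if there is a margin for $A_{l+1}$ in $A_l$ at $Q$. In that case, fix one and call it $K_{l,i}(Q)$. There are finitely many possible cases, so these choices can be agreed in advance. Lemma 4.3 shows that every cell is served at level $0$.

For $0\le l\le i-2$, let $M_{l,i}$ be the union of $K_{l,i}(Q)$ over the $\epsilon_i$-cells that are served at level $l$ but not at level $l+1$. The active set in epoch $i$ is
$$\mathcal X_i=A_{i-1}\ \cup\ \bigcup_{l=0}^{i-2}\ \bigcup_{i'=i}^IM_{l,i'}.\tag{5}$$
It depends only on $A_0,\dots,A_i$. It includes the margins needed in later epochs, because a trimmed point cannot return. Since $M_{i-1,i'}\subseteq A_{i-1}$, we have $\mathcal X_{i+1}\subseteq\mathcal X_i$.

**Algorithm 1: USES.** In epochs $i=1,\dots,I$, do the following, stopping when time $T$ is reached.

1. For each $\epsilon_i$-cell $Q$, let $l\le i-1$ be the largest level at which it is served, and put $K=K_{l,i}(Q)$. By (5), $K\subseteq\mathcal X_i$.
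2. Every agent samples $\mathcal X_i$ uniformly and independently, for $\lceil L^2\rceil$ batches of
$$T_i=\Big\lceil\frac{L\operatorname{vol}\mathcal X_i}{Nv(\epsilon_i)\epsilon_i^2}\Big\rceil$$
steps each.
3. For each batch, cell and monomial $q\in\mathcal P$, every agent sends the sum of $\mathbf 1_K(x)q(x)y$ over its observations $(x,y)$. The server broadcasts the totals.
4. For each pixel center $z\in A_i\cap Q$, let $W_z\in\mathcal P$ satisfy $\int_KW_zq=q(z)$ for all $q\in\mathcal P$. Let $\hat f(z)$ be the median, over batches, of the pooled batch average of $\operatorname{vol}(\mathcal X_i)\mathbf 1_K(x)W_z(x)y$.
5. Let $A_{i+1}$ consist of the pixels of $A_i$ whose estimate is within $2\epsilon_{i+1}$ of the largest estimate.

After epoch $I$, sample $\mathcal X_{I+1}=A_I$ uniformly until time $T$.

The purpose of USES is to determine what uniform exploration can achieve statistically. We do not claim that its margins can be computed efficiently.

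### 3.2 Letting Candidates Rest

The second algorithm falls outside Definition 2.3 and works for any kernel and domain with a polynomial discretization. That is, we assume a finite set $\mathcal U$ with $|\mathcal U|\le n^C$ and $\max_{\mathcal U}f\ge\max f-1/n$ for all admissible $f$. The agents share a public coin, so all of them know all query locations.

Let $\gamma_n=\sup\frac12\log\det(\mathrm{Id}+\mathbf K)$, where the supremum is over kernel matrices of $n$ points, and put $\gamma=1+\gamma_n$. Let $\sigma^2(x)$ be the Gaussian process posterior variance, with unit noise variance, given the current epoch's queries. Put $\beta=C\sqrt L$ for a large constant $C$.

**Algorithm 2.** Start with $A=\mathcal U$. In epochs $i=1,2,\dots$, until time $T$:

1. Set $S=A$. While $S\ne\emptyset$, make a *pass*: every agent samples $S$ uniformly for $\lceil6\gamma4^i/N\rceil$ steps, and then the points with $\sigma(x)\le2^{-i}$ leave $S$.
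2. Let $X$ and $Y$ be the epoch's queries and rewards. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of the kernel matrix of $X$. For each $\lambda_j\ge1$, the agents compute $u_j^\top Y$ by adding their contributions at the server.
3. With $k_X(x)=(k(x',x))_{x'\in X}$, set
$$\hat f(x)=\sum_{\lambda_j\ge1}\lambda_j^{-1}\big(u_j^\top k_X(x)\big)\big(u_j^\top Y\big).$$
Keep in $A$ the points with $\hat f(x)\ge\max_A\hat f-2\beta2^{-i}$.

## 4 Performance Analysis

The main theorem gives matching bounds for uniform exploration.

**Theorem 4.1.** Let $k$ be the Matérn-$\nu$ kernel on $[0,1]^d$, for any $\nu>0$ and $d\ge1$. Let $D$ be given by (1).

**(a)** USES is a uniform exploration policy. Its communication cost is $\tilde O(n^{d/(2\nu+d)})$, and
$$\sup_{\|f\|_k\le1}\mathbb ER\le C\Big(L^{d+4}\,n^{\frac{1+D}{2+D}}+L^3N\Big).$$

**(b)** For fixed $\Lambda\ge1$, every $\Lambda$-flat policy satisfies
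$$\sup_{\|f\|_k\le1}\mathbb ER\ge c\Big(n^{\frac{1+D}{2+D}}+N\Big).$$

**(c)** For the squared exponential kernel, the regret bound in (a) holds with $D=d/(d+1)$. The bound in (b) holds with exponent $\frac{2d+1}{3d+2}-\zeta$, for every fixed $\zeta>0$.

We have $D=d/\nu$ exactly when $\nu\le2$. In that range, uniform exploration needs no level-set assumption. For $\nu>2$, including the common choice $\nu=5/2$, no trimming rule can dispense with such an assumption and remain order-optimal. As $d$ grows, the squared exponential exponent approaches $2/3$, the exponent of explore-then-commit.

**Theorem 4.2.** In the setting of Section 3.2, Algorithm 2 has communication cost $O(\gamma L)$. With probability at least $1-1/n$,
$$R\le C\big(L\sqrt{n\gamma}+L^{3/2}N\big).$$

We outline the proof of Theorem 4.1(a) here. Appendix A gives all proofs in full.

Say that $E$ is *rich for $Z$* at an $\epsilon$-cell $Q$ if, for all $z\in Z\cap Q$ and $q\in\mathcal P$,
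$$\operatorname{vol}\Big\{x\in E\cap Q^*:|q(x)|\ge\frac{|q(z)|}{2r}\Big\}\ge v(\epsilon).\tag{6}$$
This property is preserved when $E$ grows or $Z$ shrinks. It allows a different subset of $E$ for each polynomial. The first lemma finds one small subset that works for all of them.

**Lemma 4.3.** If $E$ is rich for $Z$ at $Q$, then there is a margin for $Z$ in $E$ at $Q$. In particular, every cell is served at level $0$.

The second lemma says that few cells need margins with large gaps.

**Lemma 4.4.** There is a constant $C_0\ge1$ with the following property. Let $1/n\le\epsilon<1$ and $\epsilon\le g\le1$. For every admissible $f$, the set $\{G\le C_0g\}$ is rich for $\{G\le g\}$ at all but $CL^d\epsilon^{1-D}/g$ of the $\epsilon$-cells.

The third lemma says that the candidate sets track the level sets.

**Lemma 4.5.** With probability at least $1-1/n$, every candidate set computed by USES satisfies
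$$\{G\le\epsilon_i\}\subseteq A_i\subseteq\{G\le3\epsilon_i\}.\tag{7}$$

Together, the lemmas give $\int_{\mathcal X_i}G\le C\epsilon_i$. Epoch $i$ takes about $\epsilon_i^{-2-D}$ samples per unit volume, so it costs about $\epsilon_i^{-1-D}$. The choice of $I$ balances this against the final cost $n\epsilon_I$.

## Appendix A

### A.1 Proof of Theorem 4.1: Upper Bounds

We assume Lemmas 4.3–4.5, which are proved below.

The active sets are nested, and each contains a pixel. Under (7), each contains every maximizer. Hence USES satisfies Definition 2.3.

Suppose that (7) holds up to index $i$. Consider a term $M_{l,i'}$ of (5), and put $g=3\epsilon_{l+2}$. Since $2\le l+2\le i'$, we have $\epsilon_{i'}<g\le1$. Also $C_0g=\epsilon_{l+1}$, so
$$A_{l+2}\subseteq\{G\le g\},\qquad\{G\le C_0g\}\subseteq A_{l+1}.$$
By Lemmas 4.3 and 4.4, at most $CL^d\epsilon_{i'}^{1-D}/g$ of the $\epsilon_{i'}$-cells are not served at level $l+1$. Each contributes volume at most $rv(\epsilon_{i'})$ to $M_{l,i'}$, and $G\le3\epsilon_l=g/\theta^2$ on that set. Therefore
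$$\int_{M_{l,i'}}G\le C\epsilon_{i'}/L.$$
Sum over the $O(L)$ values of $l$ and over $i'\ge i$, and add $\int_{A_{i-1}}G\le3\epsilon_{i-1}$. This gives $\int_{\mathcal X_i}G\le C\epsilon_i$.

The conditional expected regret of epoch $i\le I$ is thus at most
$$\lceil L^2\rceil\,NT_i\,\frac{\int_{\mathcal X_i}G}{\operatorname{vol}\mathcal X_i}\le CL^2\big(L^{d+2}\epsilon_i^{-1-D}+N\big).$$
The final epoch costs at most $3n\epsilon_I$. Failure of (7) adds at most $2$ to the expectation. Summing, with $\epsilon_I\asymp n^{-1/(2+D)}$, proves the regret bound.

In epoch $i$, an agent exchanges $O(L^2)$ numbers per cell. The total is $\tilde O(\epsilon_I^{-d/\nu})$, which is $\tilde O(n^{d/(2\nu+d)})$ because $D\ge d/\nu$.

The argument uses the kernel only through Lemma 2.4 and $|f|\le1$. For the squared exponential kernel, run USES with $\nu=d(d+1)$, for which $D=d/(d+1)$. ∎

### A.2 Proof of Theorem 4.1: Lower Bounds

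The first $N$ queries do not depend on $f$. The gaps of the two functions $\pm k(\cdot,0)$ add up to the same positive constant at every point. This gives the term $cN$. We now prove the other term.

**Step 1: the instances.** Let $b$ attain the maximum in (1). For the squared exponential kernel, read $\nu=\infty$ and $b=d$. Put $\lambda(x)=x_1+\dots+x_b$.

For small $\epsilon$, we construct a function $\chi:\mathcal X\to[0,1]$ such that $f_0=-\chi\lambda$ has norm at most $1/2$. We also construct a set $P$ of volume $\rho$ and two families of functions:

- **(i)** For each $z\in P$, a function $f_z$ with unique maximizer $z$ and $\|f_z-f_0\|_k\le C/n$.
- **(ii)** Functions $u_1,\dots,u_M$, with $M\ge c\epsilon^{-(d-b)/\nu}$, such that $\|u_i\|_k\le1/2$, $\max(f_0+u_i)\ge\epsilon$ and $\sum_iu_i^2\le C\epsilon^2\chi$.

Note that $\max f_0=0$.

*Matérn kernel.* Let $\chi$ be a smooth function of $x_d$ that equals a small positive constant for $x_d\le1/3$ and vanishes for $x_d\ge2/3$. Take $P=\{x_d\ge2/3\}$ and $f_z=f_0+k(\cdot,z)/n$. Then (i) holds, with $\rho=1/3$.

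Let $\psi$ be a smooth function supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Put $u_i(x)=\epsilon\psi((x-z_i)/h)$. Sobolev scaling gives $\|u_i\|_k\le C\epsilon h^{-\nu}$, which is at most $1/2$ for $h=C'\epsilon^{1/\nu}$. Choose at least $ch^{-(d-b)}$ centers $z_i$ in $\{\lambda=0,\ x_d\le1/4\}$, more than $2h$ apart. The supports are disjoint and lie in $\{x_d\le1/3\}$, so (ii) holds.

*Squared exponential kernel.* Let $E(x)=k(x,0)$. The Taylor expansion of the kernel shows that $qE$ lies in the RKHS for every polynomial $q$. For bounded degree, its norm is at most a constant times the largest absolute coefficient of $q$.

Fix a large integer $s$, on which constants may now depend. Put
$$\chi=c(1-x_d)^sE,\qquad M=1,\qquad u_1=\epsilon(1-x_d)^sE.$$
Then (ii) holds. Let $P=\{x_d\ge1-\rho\}$ with $\rho=c'n^{-1/(s-2)}$. Write $F=-\lambda\cdot(1-x_d)^s$, so that $f_0=cEF$, and define
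$$f_z(x)=cE(x)\Big[F(x)-F(z)-\nabla F(z)\cdot(x-z)-\frac{|x-z|^2}n\Big].$$
The first three terms in the bracket add up to at most $C\rho^{s-2}|x-z|^2$. For $|x-z|\le\rho$, this is Taylor's theorem. For $|x-z|>\rho$, it follows from $F(x)\le0$, $|F(z)|\le C\rho^s$ and $|\nabla F(z)|\le C\rho^{s-1}$.

For small $c'$, the function $f_z$ therefore vanishes at $z$ and is negative elsewhere. The same bounds give $\|f_z-f_0\|_k\le C/n$, proving (i).

**Step 2: the densities are bounded under $f_0$.** The laws of the whole interaction under $f_0$ and $f_z$ have Kullback–Leibler divergence $O(1/n)$. By Pinsker's inequality, for each $z\in P$, condition (2) with $x^*=z$ has probability at least $7/8$ under $f_0$.

By Fubini's theorem and Markov's inequality, with probability at least $3/4$ it holds for at least half of $P$ by volume. Densities integrate to one, so the event
$$\mathcal E=\{\sup\nolimits_xp_{t,a}(x)\le2\Lambda/\rho\text{ for all }t,a\}$$
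satisfies $\mathbb P_0(\mathcal E)\ge3/4$.

**Step 3: some perturbation is rarely observed.** Set $\epsilon=c''(\rho/n)^{1/(2+D)}$. We show that some instance has expected regret at least $cn\epsilon$, so we may assume $\mathbb E_0R\le n\epsilon$.

Let $J_i=\sum_{t,a}u_i(x_t^{(a)})^2$ and $w=\epsilon^{1/(b+1)}$. Pointwise,
$$\chi\le\frac{\chi\lambda}w+\mathbf 1\{\lambda<w\}.$$
Here $\chi\lambda$ is the gap of $f_0$, and $\operatorname{vol}\{\lambda<w\}\le w^b$. For each query, bound $\mathbf 1_{\mathcal E}$ by the indicator that its own conditional density is at most $2\Lambda/\rho$. Using (ii),
$$\frac1M\sum_i\mathbb E_0[\mathbf 1_{\mathcal E}J_i]\le\frac{C\epsilon^2}M\Big(\frac{n\epsilon}w+\frac{2\Lambda nw^b}\rho\Big)\le\frac{Cn\epsilon^{2+D}}\rho\le\frac14$$
for small $c''$. Hence $\mathbb P_0(J_i\le1)\ge1/2$ for some $i$.

**Step 4: change of measure.** Let $\mathbb P_i$ be the law under $f_0+u_i$, and let $\xi_{t,a}$ be the noise variables under that law. Then
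$$\Big(\frac{d\mathbb P_0}{d\mathbb P_i}\Big)^2=e^{J_i}\exp\Big(-2\sum_{t,a}u_i(x_t^{(a)})\xi_{t,a}-2J_i\Big).$$
The second factor has mean one under $\mathbb P_i$. Cauchy–Schwarz gives $\mathbb P_0(J_i\le1)^2\le e\,\mathbb P_i(J_i\le1)$, so $\mathbb P_i(J_i\le1)\ge1/(4e)$.

On this event, at most $4/\epsilon^2$ queries have $u_i\ge\epsilon/2$. This number is at most $n/2$, because $D>0$ and, for large $s$, $\rho\ge n^{-D/4}$. Every other query has gap at least $\epsilon/2$, since $f_0\le0$.

The expected regret is therefore at least $n\epsilon/(16e)$. This proves (b). Taking $s$ large in terms of $\zeta$ proves the lower bound in (c). ∎

### A.3 Proof of Lemma 4.3

Write $v=v(\epsilon)$. If $Z\cap Q$ is empty, take $K=\emptyset$. Otherwise fix $z\in Z\cap Q$.

Lyapunov's theorem states that the range of a nonatomic finite-dimensional vector measure is compact and convex (Rudin, 1991, Theorem 5.5). Hence the quadratic forms $q\mapsto\int_Kq^2$, for $K\subseteq E\cap Q^*$ with $\operatorname{vol}K\le v$, make up a compact convex set.

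We claim that one of them dominates $q\mapsto vq(z)^2/(4r^3)$. If not, strictly separate that set from the closed convex set of dominating forms. The separating matrix must be positive semidefinite. Diagonalizing it gives $q_1,\dots,q_r\in\mathcal P$ such that, for every admissible $K$,
$$\sum_j\int_Kq_j^2<\frac v{4r^3}\sum_jq_j(z)^2\le\frac v{4r^2}\max_jq_j(z)^2.$$
Apply (6) to the maximizing $q_j$, and let $K$ be a subset of volume $v$ of the set in (6). This contradicts the display and proves the claim.

Next consider the evaluation functionals $q\mapsto q(z)$ for $z\in Z\cap Q$. Choose points $z_1,\dots,z_{r'}$, with $r'\le r$, whose functionals form a basis of their span with absolute determinant at least half the supremum. Cramer's rule gives $\sup_{Z\cap Q}|q|\le2r\max_j|q(z_j)|$. The union of the sets given by the claim for these points satisfies (4).

Finally, $\mathcal X$ is rich for itself at every cell. This follows from (3), because $D\ge d/\nu$ implies $ch^d\ge v$ for large $n$. ∎

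### A.4 Proof of Lemma 4.4

We first prove three auxiliary lemmas. A *grid cube* is a closed unit cube with integer vertices, and $\pi_J$ is the projection onto the coordinates in $J$. Constants in these lemmas depend only on the complexity bound and on $\mathcal P$. The first lemma is a form of Vitushkin's covering estimate.

**Lemma A.1.** Let $Z\subseteq\mathbb R^{d'}$ have bounded complexity and lie in a cube of side $M\ge1$. Let $1\le j\le d'$. At least one of the following holds:

1. $Z$ meets at most $CM^{j-1}$ grid cubes.
2. $\operatorname{vol}\pi_J(Z\cap U)\ge c$ for some grid cube $U$ and some $J$ with $|J|=j$.

Consequently, a subset of $[0,1]^j$ with bounded complexity and volume at least $a>0$ contains a cube whose side depends only on $a$ and the complexity bound.

*Proof.* Let $\mathcal N$ be the number of grid cubes meeting $Z$. Shift the grid by a uniform vector in $[0,1]^{d'}$. At least $3^{-d'}\mathcal N$ shifted cubes meet $Z$.

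In each of them, choose a closed face $F$ of least dimension that meets $Z$, allowing the cube itself. Then $Z$ misses the relative boundary of $F$. So a connected component of $Z\cap\operatorname{aff}F$ lies in the relative interior of $F$.

A face belongs to at most $2^{d'}$ cubes, and distinct faces have disjoint relative interiors. By (S2), $\mathcal N$ is therefore at most a constant times the number of flats of the shifted grid that meet $Z$. The expected number of such flats that fix exactly the coordinates in $J$ is $\operatorname{vol}\pi_JZ$. Thus
$$\mathcal N\le C\Big(1+\sum_{J\ne\emptyset}\operatorname{vol}\pi_JZ\Big).$$
Terms with $|J|<j$ are at most $M^{j-1}$. If the second alternative fails, every term with $|J|\ge j$ is at most $c\mathcal N$. For small $c$, these terms can be absorbed into the left side, which gives the first alternative.

For the last assertion, call the subset $Y$ and apply the result to $M\cdot\partial Y$, with $d'=j$. By (S3), the second alternative fails. The cubes of side $1/M$ that meet $\partial Y$ thus have total volume at most $C/M$. For $M>C/a$, some cube meets $Y$ and misses $\partial Y$, and so lies in $Y$. ∎

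**Lemma A.2.** Let $\mu$ be a probability measure concentrated on a Borel set $Z\subseteq\mathbb R^d$. There is a point $z\in Z$ such that
$$\mu\{x:|q(x)|\ge|q(z)|/r\}\ge\frac1{4r}\quad\text{for all }q\in\mathcal P.$$

*Proof.* Draw $x_1,\dots,x_{2r}$ independently from $\mu$. Among their evaluation functionals, choose a basis of the span with largest absolute determinant. By Cramer's rule, each of the at least $r$ remaining indices $i$ satisfies
$$|q(x_i)|\le r\max_{i'\ne i}|q(x_{i'})|\quad\text{for all }q\in\mathcal P.$$
By exchangeability, this holds for $i=1$ with probability at least $1/2$. Fix a value $x_1=z\in Z$ for which its conditional probability is at least $1/2$. For each $q$, a union bound over the other $2r-1$ points gives the claim. ∎

For a set $S$, a point $z\in S$ and $q\in\mathcal P$, put
$$Y(z,q)=\{x\in S:\|x-z\|_\infty\le1,\ |q(x)|\ge|q(z)|/r\}.$$
Call $z$ *$(j,\kappa)$-spread* if, for every $q\in\mathcal P$, some projection of $Y(z,q)$ onto $j$ coordinates contains a cube of side $\kappa$.

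**Lemma A.3.** Let $S\subseteq\mathbb R^d$ have bounded complexity and lie in a cube of side $M\ge1$. Let $1\le j\le d$. For some constant $\kappa>0$, the points of $S$ that are not $(j,\kappa)$-spread meet at most $CM^{j-1}$ grid cubes.

*Proof.* Let $Z_\kappa$ be the set of these points. Its definition is a first-order formula, with quantifiers over the coefficients of $q$ and with $\kappa$ as a parameter. By (S1), its complexity is bounded independently of $\kappa$. So the constants of Lemma A.1 for $Z_\kappa$ do not depend on $\kappa$.

Suppose that $Z_\kappa$ meets more than $CM^{j-1}$ grid cubes. Then $V=\pi_J(Z_\kappa\cap U)$ has volume at least $c$, for some $U$ and some $J$ with $|J|=j$. By (S4), we can lift the uniform distribution on $V$ to a measure on $Z_\kappa\cap U$. Lemma A.2 gives a point $z\in Z_\kappa\cap U$ such that
$$\operatorname{vol}\big(\pi_JY(z,q)\cap\pi_JU\big)\ge\frac c{4r}\quad\text{for all }q\in\mathcal P.$$
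These sets have bounded complexity. By Lemma A.1, each contains a cube of some side $\kappa_0>0$ that does not depend on $\kappa$. Taking $\kappa=\kappa_0$ contradicts $z\in Z_\kappa$. ∎

We now prove Lemma 4.4. Let $h$ be the side of the $\epsilon$-cells.

**Step 1: polynomial approximation on larger blocks.** Partition $\mathcal X$ into dyadic blocks of side $H\in(g^{1/\nu}/2,\,g^{1/\nu}]$. Since $H\ge h$, each cell lies in one block.

For a block $B$, Lemma 2.4 gives $q_B\in\mathcal P$ with $|G-q_B|\le C_1g$ on $B^*\cap\mathcal X$. The set
$$S_B=\{x\in B^*\cap\mathcal X:q_B(x)\le(1+C_1)g\}$$
has bounded complexity. It contains $B\cap\{G\le g\}$, and $G\le(1+2C_1)g$ on it.

**Step 2: boxes with small gap.** For a cell $Q\subseteq B$, call a coordinate *normal* if $Q^*$ extends outside $[0,1]$ in that coordinate. Call the other coordinates *tangential*. Fix $b\in\{0,\dots,d\}$ and consider the cells with exactly $b$ normal coordinates. There are at most $Ch^{-(d-b)}$ of them, and they lie in at most $CH^{-(d-b)}$ blocks. Put
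$$w=\frac{\min\{\epsilon^{1/\nu},\sqrt g\}}{2L},\qquad\omega=\frac{\min\{\epsilon^{1/\nu},g\}}{2L},$$
so that $\omega\le w\le h$.

Let $x\in S_B$ be within $\ell_\infty$-distance $h$ of $Q$. Attach a box with a vertex at $x$, directed toward the center of $\mathcal X$, with tangential sides $w$ and normal sides $\omega$. This box lies in $Q^*\cap\mathcal X$.

Write a point of the box as $x+y'+y''$, with $y'$ tangential and $y''$ normal. Both $x+y'$ and $x-y'$ lie in $\mathcal X$. Since $G\ge0$ there, the second-difference bound in Lemma 2.4 gives
$$G(x+y')\le G(x+y')+G(x-y')\le2G(x)+Cg.$$
The first-difference bound gives $G(x+y'+y'')\le G(x+y')+Cg$. When $\nu\in\{1,2\}$, the factor $1/L$ in the sides absorbs the extra logarithm. So $G\le C_0g$ on the whole box, for a constant $C_0$ that depends only on $d$ and the kernel. This defines $C_0$.

**Step 3: counting cells where richness fails.** Let $z\in Q$ satisfy $G(z)\le g$, and let $q\in\mathcal P$. Measure lengths in units of $h$ when applying Lemma A.3 to $S_B$.

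Suppose that $z$ is $(j,\kappa)$-spread. Then $Y(z,q)$ contains at least $c(h/w)^j$ points that are more than $2w$ apart in $\ell_\infty$. Their boxes are disjoint. By (3), $|q|\ge|q(z)|/(2r)$ on a fixed fraction of each box. Hence the set in (6), with $E=\{G\le C_0g\}$, has volume at least
$$c\,(h/w)^j\,w^{d-b}\omega^b.\tag{8}$$
For $j=0$, this bound holds for every $z$, using only the box at $z$.

For $0\le p\le d-b$, define
$$V_p=\epsilon^{(d-b-p)/\nu}\,\min\{\epsilon^{1/\nu},\sqrt g\}^{p}\,\min\{\epsilon^{1/\nu},g\}^{b}.$$
With $j=d-b-p$, the quantity (8) is at least $cL^{-d}V_p$. For large $n$, this exceeds $v(\epsilon)$ whenever $V_p\ge\epsilon^D$.

If $V_{d-b}\ge\epsilon^D$, richness holds at all the cells under consideration. Otherwise, let $p$ be the least index with $V_p<\epsilon^D$. Then richness fails at no more than
$$CH^{-p}h^{-(d-b-p)}\tag{9}$$
of these cells. For $p=0$, this bounds their total number. For $p\ge1$, we have $V_{p-1}\ge\epsilon^D$ and apply Lemma A.3 with $j=d-b-p+1$. It leaves at most $C(H/h)^{d-b-p}$ exceptional cells in each of the $CH^{-(d-b)}$ blocks, which gives (9).

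**Step 4: comparing exponents.** Write $g=\epsilon^y$ with $0\le y\le1$. Put
$$t=1/\nu,\qquad m=b+p,\qquad\eta=b+p/2,\qquad s=pt,\qquad\alpha=D-(d-m)t.$$
By (1),
$$\alpha\ge\frac i{i+1}+(m-i)t\quad\text{for every integer }0\le i\le d.\tag{10}$$

The inequality $V_p<\epsilon^D$ says that $p\max\{t,y/2\}+b\max\{t,y\}>\alpha$. If $p\ge1$, then $V_p<V_{p-1}$, so $y/2>t$. If $p=0$, then $\alpha\ge bt$ forces $b\ge1$ and $y>t$. In both cases $\eta>0$ and $\eta y>\alpha$.

The count (9) is at most $CL^d\epsilon^{\alpha-D-sy}$, and the target is $CL^d\epsilon^{1-D-y}$. It remains to show that
$$\alpha+(1-s)y\ge1.\tag{11}$$
If $s\ge1$, this follows from $y\le1$ and $\alpha\ge mt\ge s$.

Suppose that $s<1$. Since $y>\alpha/\eta$, it suffices to show that
$$\alpha\ge\Phi(s):=\frac\eta{\eta+1-s}.$$
The function $\Phi$ is increasing and convex on $[0,1]$. It satisfies $\Phi(1)=1$ and $\Phi(s_0)=m/(m+1)$, where $s_0=p/(2m)$. If $s\le s_0$, use (10) with $i=m$. This covers $p=0$.

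Now let $s_0<s<1$, so that $p\ge1$. The right side of (10) is the affine function
$$\ell_i(s)=\frac i{i+1}+\frac{(m-i)s}p.$$
By convexity of $\Phi$, it is enough to find $i$ with $\ell_i\ge\Phi$ at both $s_0$ and $1$.

- If $b\ge1$ or $p=1$, take $i=b$. Then $\ell_b(1)\ge1$, and
$$\ell_b(s_0)-\frac m{m+1}=\frac p{2m}-\frac p{(b+1)(m+1)}\ge0.$$
- If $b=0$ and $p\ge2$, take $i=1$. Then $\ell_1(1)=\frac32-\frac1p\ge1$, and $\ell_1(s_0)=1-\frac1{2p}\ge\frac p{p+1}$.

This proves (11). Summing over $b=0,\dots,d$ proves the lemma. ∎

### A.5 Proof of Lemma 4.5

Condition on the past at the start of epoch $i$. Let $z\in A_i\cap Q$ be a pixel center, and let $K$ be the margin used at $Q$. Its level $l$ is at most $i-1$, so $z\in A_{l+1}$ and (4) applies.

Write $v=v(\epsilon_i)$. By (4), $K$ has positive volume, so $W_z$ exists. Since $\int_KW_z^2=W_z(z)$, (4) and Cauchy–Schwarz give
$$\int_KW_z^2\le\frac{16r^5}v,\qquad\int_K|W_z|\le4r^3.$$

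Each term averaged in Step 4 of Algorithm 1 has mean $\int_KW_zf$. The weight $W_z$ reproduces $\mathcal P$, and $f$ is within $Ch^\nu$ of $\mathcal P$ on $Q^*$. So this mean differs from $f(z)$ by at most $Ch^\nu\le C\epsilon_iL^{-\nu}\le\epsilon_{i+1}/8$.

Each term has second moment at most $C\operatorname{vol}(\mathcal X_i)/v$. A batch average therefore has variance at most $C\epsilon_i^2/L$. By Chebyshev's inequality, it is within $\epsilon_{i+1}/8$ of its mean with probability at least $3/4$. Hoeffding's inequality over the independent batches gives
$$\mathbb P\big(|\hat f(z)-f(z)|>\epsilon_{i+1}/4\big)\le e^{-L^2/8}.$$
There are $n^{O(1)}$ pixels and $O(L)$ epochs. So all the estimates have this accuracy with probability at least $1-1/n$. By Lemma 2.4, $f$ varies by at most $C\sqrt L/n\le\epsilon_{i+1}/4$ on a pixel.

We prove (7) by induction on this event. It holds for $i\le1$ because $G\le2$. Write $\epsilon=\epsilon_{i+1}$.

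A point with $G\le\epsilon$ lies in $A_i$, and its pixel has estimate at least $\max f-3\epsilon/2$. No estimate exceeds $\max f+\epsilon/4$, so that pixel is kept.

Conversely, $A_i$ contains a maximizer, so the largest estimate is at least $\max f-\epsilon/2$. Every point of a kept pixel therefore has gap at most $\epsilon/2+2\epsilon+\epsilon/2=3\epsilon$. ∎

### A.6 Proof of Theorem 4.2

**Number of passes.** Condition on the start of a pass in epoch $i$ that fits within the horizon. Its queries $x_1,\dots,x_m$, where $m\ge6\gamma4^i$, are independent and uniform on $S$. Let $\sigma_j^2$ be the posterior variance after $j$ of them, and let $x$ be one more independent uniform point of $S$.

Posterior variances decrease as queries are added. The information gain identity (Srinivas et al., 2010) gives $\sum_j\log(1+\sigma_{j-1}^2(x_j))\le2\gamma_n$. Hence
$$\mathbb E\sigma_m^2(x)\le\frac1m\,\mathbb E\sum_{j=1}^m\sigma_{j-1}^2(x_j)\le\frac{2\gamma_n}{m\log2}\le\frac{4^{-i}}2.$$
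By Markov's inequality, the pass at least halves $|S|$ in expectation. A completed epoch $i$ uses at least $4^i$ queries, so there are $O(L)$ epochs. With probability at least $1-1/(2n)$, each of them has $O(L)$ passes.

**Accuracy.** Given the start of an epoch, its query locations are independent of its noise vector $\xi$. Put $\phi(x)=k(\cdot,x)$ and $\Sigma=\sum_{x'\in X}\phi(x')\otimes\phi(x')$. Let $e_j$ be the orthonormal eigenfunctions of $\Sigma$ that correspond to the pairs $(\lambda_j,u_j)$ with $\lambda_j\ge1$. Let $\Pi$ project onto their span. Then
$$\hat f(x)=\langle\Pi f,\phi(x)\rangle_k+\sum_j\lambda_j^{-1/2}e_j(x)\,u_j^\top\xi,$$
while
$$\sigma^2(x)=\langle\phi(x),(\mathrm{Id}+\Sigma)^{-1}\phi(x)\rangle_k\ge\frac12\|(\mathrm{Id}-\Pi)\phi(x)\|_k^2+\frac12\sum_j\frac{e_j(x)^2}{\lambda_j}.$$
So both the bias and the sub-Gaussian parameter of $\hat f(x)$ are at most $\sqrt2\,\sigma(x)$.

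At the end of epoch $i$, we have $\sigma\le2^{-i}$ on $A$. By a union bound, with probability at least $1-1/(2n)$, $|\hat f-f|\le\beta2^{-i}$ on $A$ in every completed epoch. On this event the best point of $\mathcal U$ always survives, and every query in epoch $i$ has gap at most $8\beta2^{-i}+1/n$.

**Regret and communication.** On the two events above,
$$R\le1+C\beta\sum_i2^{-i}\big(\min\{n,\ L\gamma4^i\}+LN\big)\le C\big(L\sqrt{n\gamma}+L^{3/2}N\big).$$
A kernel matrix of at most $n$ points has at most $2\gamma_n/\log2$ eigenvalues of size at least one. Each agent therefore exchanges $O(\gamma)$ numbers per epoch, and $O(\gamma L)$ in total. ∎
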